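# The vector transport decides whether Riemannian recursive momentum converges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\tilde O(\epsilon^{-3})$ complexity bound for the Riemannian stochastic recursive momentum method (RSRM) does not distinguish between isometric vector transports. We show that when the minimizers form a manifold, the transport decides whether the iterates converge. Under the usual schedule, with a large enough momentum constant, RSRM diffuses along the minimizers in logarithmic time. The motion is driven by one tensor, which measures how the transport turns sample gradients out of their span. Runs that approach the minimizers converge if this tensor vanishes on them, and almost surely do not converge to any point where it is nonzero. When the span is not integrable, convergence therefore requires a transport with torsion. In particular, RSRM with parallel or projection transport almost surely does not converge to a solution of PCA on the Stiefel manifold.

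## 1 Introduction

Consider the online problem

$$\min_{x\in\mathcal M}F(x):=\mathbb E_\omega[f(x,\omega)]\tag{1}$$

on a Riemannian manifold $\mathcal M$. Han and Gao (2020) solve (1) by RSRM, which carries the recursive momentum estimator of Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019) between tangent spaces by a vector transport. With step size $\eta_t\asymp t^{-1/3}$ and momentum weight $\rho_t\asymp t^{-2/3}$, it finds an $\epsilon$-stationary point from $\tilde O(\epsilon^{-3})$ samples. The transport enters this bound only through a constant.

In this paper we ask whether the choice of transport affects where the iterates go. The question has content when the minimizers form a manifold $\Gamma$, as they do under a continuous symmetry or overparametrization.

Later analyses of recursive momentum on manifolds also bound a stationarity measure (e.g. Yuan, Sun, and Yuan 2026). Zhang (2026) proves convergence of the iterates of a variance-reduced momentum method under a Kurdyka–Łojasiewicz property, in the finite-sum setting.

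Motion along minimizers has mainly been studied in Euclidean space. Building on Katzenberger (1991), Li, Wang, and Arora (2022) identify the limiting dynamics of SGD on $\Gamma$. Wang et al. (2024) show that heavy-ball momentum has the same limit when $\rho\asymp\eta^\alpha$ with $\alpha<1$. Cowsik, Can, and Glorioso (2022) treat heavy-ball momentum with small noise, and Menon, Stromme, and Vacher (2026) treat Langevin noise projected off group orbits. None of these involves a transport, and RSRM has $\rho\asymp\eta^2$.

*Table 1: Comparison with the closest results.*

| | Method | Weight $\rho$ | Transport | Conclusion |
|---|---|---|---|---|
| Han and Gao (2020) | RSRM | $\eta^2$ | isometric | small gradient |
| Li, Wang, and Arora (2022) | SGD | $1$ | none | limit on $\Gamma$ |
| Wang et al. (2024) | heavy ball | $\eta^\alpha$, $\alpha<1$ | identity | same limit as SGD |
| This work | RSRM | $\eta^2$ | any smooth | limit on $\Gamma$; almost sure convergence criterion |

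Our **contributions** are as follows.

- We derive the limiting diffusion of RSRM on $\Gamma$. It depends on the first derivative of the transport and not on the retraction.
- We characterize convergence of the iterates by the vanishing of a tensor that we call the *leak*.
- We show that an isometric transport can remove the leak or produce any leading-order drift. On non-integrable problems, parallel transport, projection and all differentiated retractions leak.
- We compute the effect for transports used in practice. For PCA, the differentiated QR retraction makes the frame drift along the Toda flow.

Section 2 states the assumptions and Section 3 defines the leak. Section 4 contains the results and Section 5 gives examples. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $R$ be a smooth retraction. A vector transport is a smooth family of linear maps $\mathcal T_\xi:T_x\mathcal M\to T_{R_x(\xi)}\mathcal M$ with $\mathcal T_0=\mathrm{id}$. We do not require isometry. The first-order deviation from parallel transport is the bilinear map

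$$K(\xi)w:=\frac{\mathrm D}{d\tau}\Big|_{\tau=0}\mathcal T_{\tau\xi}w .$$

We call $\mathcal T$ *torsion-free* if $K(\xi)w=K(w)\xi$, that is, if the connection $\nabla-K$ has no torsion. Parallel transport has $K=0$, as does orthogonal projection onto the tangent spaces of a Riemannian submanifold of Euclidean space. Every differentiated retraction $\mathcal T_\xi=\mathrm DR_x(\xi)$ is torsion-free, by symmetry of second derivatives.

**Notations.** The gradient noise is $e(x)=\operatorname{grad}f(x,\omega)-\operatorname{grad}F(x)$. A mini-batch of fixed size counts as one sample $\omega$.

**Assumption 1.** The functions $f(\cdot,\omega)$ are smooth. Their derivatives of each order are bounded on compact sets, uniformly in $\omega$.

**Assumption 2.** $\Gamma$ is an embedded submanifold of local minimizers of $F$, and $\ker\operatorname{Hess}F(y)=T_y\Gamma$ for $y\in\Gamma$.

**Assumption 3.** Near $\Gamma$, all sample gradients lie in a smooth subbundle $\mathcal H\subset T\mathcal M$ whose rank is the codimension of $\Gamma$. The covariance $\Sigma=\mathbb E[e\otimes e]$ is positive definite on $\mathcal H_y$ for $y\in\Gamma$.

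The subbundle exists when $f(x,\omega)=\ell(h(x),\omega)$ for a submersion $h$ having $\Gamma$ as a fibre. We call $\mathcal H$ horizontal and $\mathcal V=\mathcal H^\perp$ vertical, with orthogonal projections $P^{\mathcal H}$ and $P^{\mathcal V}$.

Since $\operatorname{grad}F$ is horizontal and vanishes on $\Gamma$, the range of $\operatorname{Hess}F(y)$ lies in $\mathcal H_y$. Hence $\mathcal V_y=T_y\Gamma$. We write $H\succ0$ for the Hessian restricted to $\mathcal H_y$, and $D\succ0$ for the solution of $HD+DH=\Sigma$.

The last assumption collects the hypotheses of Han and Gao in global form, with isometry relaxed. It is needed only for Lemma 1(a).

**Assumption 4.** $F$ is bounded below, $\mathbb E\|e\|^2\le\sigma^2$ and $\|\mathcal T_\xi\|\le1$. For $x'=R_x(\xi)$,

$$F(x')\le F(x)+\langle\operatorname{grad}F(x),\xi\rangle+\tfrac L2\|\xi\|^2,$$

$$\mathbb E\|\operatorname{grad}f(x',\omega)-\mathcal T_\xi\operatorname{grad}f(x,\omega)\|^2\le\tilde L^2\|\xi\|^2 .$$

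## 3 Algorithms

### 3.1 RSRM

With independent samples $\omega_t$ and $\xi_t=-\eta_td_t$, RSRM iterates

$$\begin{aligned}x_{t+1}&=R_{x_t}(\xi_t),\\ d_{t+1}&=\operatorname{grad}f(x_{t+1},\omega_{t+1})+(1-\rho_t)\,\mathcal T_{\xi_t}\big(d_t-\operatorname{grad}f(x_t,\omega_{t+1})\big).\end{aligned}$$

Up to a shift of index, the schedule of Han and Gao is $\eta_t=c_\eta t^{-1/3}$ and $\rho_t=c_\rho t^{-2/3}$. Put

$$\theta:=\eta_t/\sqrt{\rho_t}=c_\eta/\sqrt{c_\rho}.$$

Their theorem takes $\theta^{-2}=10\tilde L^2+\frac13$. Any upper bound may serve as $\tilde L$, so it covers arbitrarily small $\theta$.

Fix an open subset $\Gamma_0$ of $\Gamma$ with compact closure in $\Gamma$. If $\Gamma$ is compact, take $\Gamma_0=\Gamma$. We measure the state on its natural scale by

$$\Xi_t:=t^{1/3}\|d_t-\operatorname{grad}F(x_t)\|+t^{1/2}\|d_t\|.$$

**Definition 1** (Capture and warm start). A run is *captured* if its distance to some compact subset of $\Gamma_0$ tends to zero and $\liminf\Xi_t<\infty$. A *warm start* at $y_0\in\Gamma_0$ is a sequence of runs begun at indices $t_0\to\infty$ from deterministic states, with $x_{t_0}\to y_0$ and $\Xi_{t_0}$ bounded.

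### 3.2 The leak of a transport

Fresh gradients are horizontal, so $d_t$ can acquire a vertical component only through the transport.

**Definition 2** (Leak). For $\xi\in T_x\mathcal M$ and $\alpha\in\mathcal H_x$, let

$$\Lambda(\xi,\alpha):=\frac{\mathrm D}{d\tau}\Big|_{\tau=0}P^{\mathcal V}\mathcal T_{\tau\xi}\alpha\ \in\mathcal V_x .$$

The transport *leaks* at $x$ if $\Lambda$ is nonzero on $\mathcal H_x\times\mathcal H_x$.

Extend $\alpha$ to a horizontal field and subtract it inside the projection. This gives

$$\Lambda(\xi,\alpha)=P^{\mathcal V}\big(K(\xi)\alpha-\nabla_\xi\alpha\big).\tag{2}$$

With $q\sim N(0,D)$ independent of $e$, define on $\Gamma$

$$b:=\tfrac12\,\mathbb E\,\Lambda(H^{-1}e,e),\qquad G:=\mathbb E\big[\Lambda(q,e)\otimes\Lambda(q,e)\big].\tag{3}$$

Because $D,\Sigma\succ0$, the range of $G(y)$ is the span of $\Lambda(\mathcal H_y,\mathcal H_y)$.

## 4 Convergence results

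Lemma 1 and Theorems 1 and 2 hold under Assumptions 1 to 3 for all $\theta\le\theta_0$. The constant $\theta_0>0$ depends on the problem, $R$, $\mathcal T$ and $\Gamma_0$. We first show that, in the setting of Han and Gao, capture only means approaching the minimizers.

**Lemma 1** (Capture).

(a) *Under Assumption 4, almost every run whose distance to a compact subset of $\Gamma_0$ tends to zero is captured.*

(b) *For any transport and compact $\Gamma$, a warm start is captured with probability tending to one.*

Motion along $\Gamma$ follows the clock $\sum_t\eta_t\rho_t\sim c_\eta c_\rho\log t$.

**Theorem 1** (Limiting diffusion). *There is an operator on $\Gamma_0$ with smooth coefficients,*

$$\mathcal Lg=\langle b_\theta,\operatorname{grad}g\rangle+\tfrac12\operatorname{tr}(a_\theta\operatorname{Hess}g),$$

$$b_\theta=b+O(\theta),\qquad a_\theta=\theta^2G+O(\theta^3\|G\|),$$

*with the following property. For a warm start at $y_0$, consider the processes*

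$$\tau\mapsto x_{\lfloor t_0\exp(\tau/(c_\eta c_\rho))\rfloor},$$

*stopped when their projection onto $\Gamma$ leaves $\Gamma_0$. They are tight. Every limit point is continuous and, until it first leaves $\Gamma_0$, is the diffusion from $y_0$ with generator $\mathcal L$.*

*The operator depends on $(R,\mathcal T)$ only through $K$. If $\Lambda$ vanishes on $\mathcal V\times\mathcal H$ along $\Gamma$, then, with $\nu=\Lambda(q,e)$,*

$$\mathcal Lg=\langle b,\operatorname{grad}g\rangle+\tfrac{\theta^2}2\,\mathbb E\big[\operatorname{Hess}g(\nu,\nu)+\langle K(\nu)\nu,\operatorname{grad}g\rangle\big].\tag{4}$$

The proof uses perturbed test functions (Papanicolaou, Stroock, and Varadhan 1977; Kushner 1984) over three time scales. The horizontal part of $d_t$ relaxes in $1/\eta$ steps, the estimation error relaxes in $1/\rho$ steps, and the position moves in $1/(\eta\rho)$ steps. When $\rho\asymp\eta^2$, the error multiplies the vertical velocity at leading order, so the middle scale cannot be linearized. Our main result is the following almost sure statement.

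**Theorem 2** (Convergence of the iterates). *Almost every captured run has the following properties.*

(a) *It does not converge to a point where the transport leaks.*

(b) *If the transport leaks nowhere on $\Gamma_0$, it converges to a minimizer, and its projection onto $\Gamma$ has finite length.*

(c) *If $\Gamma$ is compact and connected and $\Lambda(\mathcal H_y,\mathcal H_y)$ spans $T_y\Gamma$ for all $y$, its set of limit points is all of $\Gamma$.*

It remains to determine which transports leak and what a leak can do.

**Theorem 3** (Choice of transport).

(a) *For horizontal fields $\alpha,\beta$,*

$$\Lambda(\alpha,\beta)-\Lambda(\beta,\alpha)=P^{\mathcal V}\big(K(\alpha)\beta-K(\beta)\alpha-[\alpha,\beta]\big).$$

*Hence a torsion-free transport leaks wherever $[\mathcal H,\mathcal H]\not\subset\mathcal H$. It satisfies the spanning condition of Theorem 2(c) wherever $\mathcal H+[\mathcal H,\mathcal H]=T\mathcal M$.*

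(b) *Any isometric transport can be modified, keeping isometry, so that its leak on $\Gamma_0$ equals any prescribed smooth tensor along $\Gamma$. Assumption 4 is preserved, with a larger $\tilde L$. In particular, the leak can be removed.*

(c) *Every transport satisfies*

$$b\otimes b\preceq\tfrac12\operatorname{tr}(H^{-1})\,G.\tag{5}$$

*Every smooth vector field on $\Gamma$ equals $b$ on $\Gamma_0$, with equality in (5), for a transport obtained as in (b).*

Part (a) is the classical fact that a connection preserving a non-integrable subbundle has torsion (see, e.g., Elworthy, Le Jan, and Li 1999). Theorem 2 turns it into an obstruction to convergence. Part (c) says that a transport can steer RSRM in any direction, but never without noise. The least noise required depends on the Hessian and not on $\Sigma$.

## 5 Examples

### 5.1 PCA on Stiefel manifold

Let $f(U,\omega)=-\frac12\|U^\top\omega\|^2$ on $\mathrm{St}(r,n)$ with the embedded metric and $2\le r<n$. Let $\omega$ be bounded with a density, and let the eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\mathbb E\,\omega\omega^\top$ satisfy $\lambda_r>\lambda_{r+1}$. A component of the minimizers is $\Gamma=\{U_*Q:Q\in SO(r)\}$, where $U_*$ consists of the leading eigenvectors.

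Here $\operatorname{grad}f=-(I-UU^\top)\omega\omega^\top U$ and $\mathcal H_U=\{\alpha:U^\top\alpha=0\}$. The eigenvalues of $H$ are $\lambda_j-\lambda_i$ for $j\le r<i$. The density gives $\Sigma\succ0$, so Assumptions 1 to 3 hold.

**Projection.** The vertical part at $U'$ of a matrix $\alpha$ is $U'\operatorname{skew}(U'^\top\alpha)$. Projection transport therefore has

$$\Lambda(\xi,\alpha)=U\operatorname{skew}(\xi^\top\alpha).$$

Taking $\xi$ and $\alpha$ to have the same single nonzero column in different positions shows that these vectors span $T_U\Gamma$. By Theorem 3(a), $\mathcal H+[\mathcal H,\mathcal H]=T\mathcal M$, so Theorem 2(c) applies to every torsion-free transport.

For parallel transport and projection, Assumption 4 holds by compactness. Thus, for $\theta\le\theta_0$ and any initialization, *RSRM converges to a minimizer with probability zero*. If it approaches $\Gamma$, every frame in $\Gamma$ is a limit point.

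Now replace projection by $P^{\mathcal H}\mathcal TP^{\mathcal H}+P^{\mathcal V}\mathcal TP^{\mathcal V}$, which has $\Lambda=0$. On horizontal vectors this is the usual Grassmann transport $I-U'U'^\top$. Almost every run that approaches $\Gamma$ then converges as a matrix, and not merely as a subspace.

**Differentiated QR retraction.** Let $\varrho(A)$ be the skew-symmetric matrix with the same strictly lower part as $A$. If $U+\xi=U'R'$ is the QR factorization, the vertical part of $\mathcal T_\xi\alpha$ is $U'\varrho(U'^\top\alpha R'^{-1})$ (Absil, Mahony, and Sepulchre 2008, §8.1). Hence $\Lambda(\xi,\alpha)=U\varrho(\xi^\top\alpha)$, formula (4) applies, and

$$b=\tfrac12U\varrho(S),\qquad S:=\mathbb E\big[(H^{-1}e)^\top e\big].$$

Suppose the principal coordinates of $\omega$ are independent and centred, and $\lambda_1>\dots>\lambda_r$. At $U=U_*Q$ we then have $S=Q^\top S_*Q$, where $S_*$ is diagonal with entries

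$$s_j=\sum_{i>r}\frac{\lambda_i\lambda_j}{\lambda_j-\lambda_i},\qquad s_1<\dots<s_r .$$

The flow of $b$ is the Toda flow $\dot S=\frac12[S,\varrho(S)]$. Its solution $Q(\tau)$ is the orthogonal QR factor of $e^{\tau S_*/2}Q(0)$ (Symes 1982). From a generic start, this flow aligns the columns with the individual principal components, weakest first. For small $\theta$, the limit of RSRM is a small random perturbation of this flow, although every sample function is rotation invariant.

### 5.2 Partial centroid on SPD manifold

On $2\times2$ SPD matrices with the affine invariant metric, let $f(X,\omega)=\frac12(\log X_{ii}-\omega)^2$, with $\omega$ bounded and nonconstant. This is the centroid problem when only one variance is observed.

Write $X=CC^\top$ with $C$ the lower Cholesky factor, and write tangent vectors as $CAC^\top$. Keeping $A$ fixed defines an isometric transport (Yuan et al. 2016). In these coordinates $\mathcal H$ is spanned by $ll^\top$, where $l^\top$ is the $i$-th row of $C$. So the transport leaks exactly where the direction of $l$ changes along $\mathcal H$.

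For $i=1$ that direction is constant, and captured runs converge. For $i=2$, moving along $A=ll^\top$ gives

$$\dot l=\big(\tfrac12l_1^3+l_1l_2^2,\ \tfrac12l_2^3\big),\qquad\det(l,\dot l)=-\tfrac12l_1l_2\|l\|^2 .$$

A captured run can then converge only to a diagonal matrix. Renumbering the two variables changes the possible limits.

## 6 Conclusion

Transports with the same complexity guarantee can make RSRM converge, drift, or wander over a whole manifold of minimizers. The leak determines which occurs, and on non-integrable problems only torsion removes it. The results are asymptotic and require $\theta\le\theta_0$. We have not shown that this range contains the largest $\theta$ allowed by Han and Gao, and we do not address which critical set a cold start approaches.

---

# Supplementary Material

## A One-step estimates and moments

We drop the index $t$, mark time $t+1$ by a prime, and write $\Delta$ for increments and $\mathbb E_t$ for conditional expectation. We assume $\theta\le1$. The constants $C,c>0$ do not depend on $c_\eta$, $c_\rho$ or the radius $\delta$ below. All estimates are for $t$ large, where "large" may depend on these parameters.

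Fix a relatively compact open set $\Gamma_1\subset\Gamma$ containing $\overline{\Gamma_0}$, and a small $\delta>0$. A state is *near* if $x$ lies in the normal tube of radius $\delta$ over $\Gamma_1$ and $|d|\le\delta$. For such a state, let $y$ be the projection of $x$ onto $\Gamma$, and put $u=\operatorname{grad}F(x)$ and $s=d-u$. Then $\operatorname{dist}(x,\Gamma)\le C|u|$ and $|u|+|s|\le C\delta$.

Put $\mu=\sqrt{\rho/\eta}\asymp t^{-1/6}$, so that $\sqrt\eta=\theta\mu$ and $\sqrt\rho=\theta\mu^2$. In local orthonormal frames of $\mathcal H$ and $\mathcal V$, define

$$z=\frac{s^{\mathcal H}}{\sqrt\rho},\qquad p=(q,v)=\frac{\sqrt\eta}{\rho}\,(d^{\mathcal H},d^{\mathcal V}),\qquad Z=\frac{|s|}{\sqrt\rho},\qquad Y=\mu|q|.$$

Norms do not depend on the frames, and $Z+|p|$ is comparable to $\Xi_t$. Since $d^{\mathcal V}=s^{\mathcal V}$, we have $\mu|v|\le Z$. Therefore

$$\xi=-\rho\theta\mu\,p,\qquad|\xi|\le\rho\theta(Z+Y),\qquad u=\sqrt\rho\,(\mu q-z).$$

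The scale factors change by a factor $1+O(1/t)$ per step, and $1/t\asymp\rho\mu^2=o(\rho)$.

In the frames, $\mathcal T_\xi=I+\Omega(\xi)+O(|\xi|^2)$ with $\Omega$ linear. The block of $\Omega(\xi)$ from $\mathcal H$ to $\mathcal V$ is $\Lambda(\xi,\cdot)$. Denote the diagonal blocks by $\Omega^{\mathcal H}$ and $\Omega^{\mathcal V}$.

Write $\mathsf P(a)$ for a term known at time $t$, and $\mathsf N(a)$ for a conditionally centred term, each bounded by $Ca$. The recursion and Taylor's formula give

$$s'=(1-\rho)\mathcal T_\xi s+m,\qquad m=e(x')-(1-\rho)\mathcal T_\xi e(x)=\mathsf N(\rho+|\xi|),\tag{6}$$

$$u'=u+H(y)\xi^{\mathcal H}+\mathsf P\big(|\xi|(|u|+|\xi|)\big).\tag{7}$$

The vertical part of $s'$ is that of $(1-\rho)\mathcal T_\xi(s-e(x))$. With $\varepsilon=\eta+\|\Lambda_x|_{\mathcal H\times\mathcal H}\|$, and using $|\xi|\le\eta$, we obtain

$$v'=(1-\rho+o(\rho))v+\mathsf P\big(\rho\theta[(Z+Y)|v|+\varepsilon Z|q|]\big)+\mathsf N\big(\sqrt\rho\,\theta[|v|+\varepsilon|q|]\big).\tag{8}$$

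Next add (7) to the horizontal part of (6). The bounds $|u|+|s|\le C\min\{\delta,\sqrt\rho(Z+Y)\}$ and $|v|\le Z/\mu$ give $|p|(|u|+|s|)\le C(\delta|q|+\sqrt\eta Z^2)$. Hence

$$q'=(I-\eta H)q+\mathsf P\big(\eta[\delta|q|+\mu Z+\sqrt\eta Z^2]\big)+\mathsf N\big(\sqrt\eta\,[1+\theta(Z+Y)]\big).\tag{9}$$

We take $\delta$ so small that the contraction $-\eta Hq$ dominates the term $C\eta\delta|q|$.

**Lemma 2** (Moments). *Fix an even $J\ge14$, and let $\theta$ be small depending on $J$. Start at time $t_0$ from a near state with $y\in\Gamma_0$ and $Z+|p|\le B$. Let $\zeta$ be the first time that $y\notin\Gamma_0$ or $Z+|p|>\eta^{-1/4}$. There is $\kappa_0>0$ such that the following hold, uniformly over such states, large $t_0$ and $t\ge t_0$.*

(i) $\mathbb E[e^{\kappa_0Z_t^2}+|p_t|^J;\,t\le\zeta]=O(1)$.

(ii) *The probability that $\zeta<\infty$ and $Z_\zeta+|p_\zeta|>\eta_\zeta^{-1/4}$ tends to $0$ as $t_0\to\infty$.*

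(iii) *If the transport leaks nowhere on $\Gamma_0$, then*

$$\mathbb E[|v_t|^2;\,t\le\zeta]=O\Big(\rho_t+\exp\big(-\tfrac12\textstyle\sum_{t_0\le i<t}\rho_i\big)\Big).$$

*Proof.* Before $\zeta$, the quantities $|u|$, $|d|$, $Y$ and $|\xi|/\rho$ are $o(1)$, so the state stays near.

*The error.* By (6), $s'/\sqrt{\rho'}=w+\mathsf N(\sqrt\rho)$, where $w$ is known at time $t$ and $|w|^2\le(1-\frac32\rho)Z^2$. For $\kappa\le\kappa_0$ small, Hoeffding's lemma gives

$$\mathbb E_te^{\kappa Z'^2}\le\exp\big(\kappa|w|^2+C\kappa^2\rho Z^2+C\kappa\rho\big)\le\exp\big((1-\rho)\kappa Z^2+\rho/4\big).\tag{10}$$

By Jensen's inequality, $A_t=\mathbb E[e^{\kappa_0Z_t^2};t\le\zeta]$ satisfies $A_{t+1}\le A_t^{1-\rho}e^{\rho/4}$. It is therefore bounded.

*The horizontal velocity.* For even $j\le J$ we use

$$|a+h|^j\le|a|^j+j|a|^{j-2}\langle a,h\rangle+C_j\big(|a|^{j-2}|h|^2+|h|^j\big).\tag{11}$$

With (9) and Young's inequality, this yields

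$$\mathbb E_t|q'|^j\le(1-c\eta)|q|^j+C_j\eta(1+Z^{2j}).$$

This step needs no smallness of $\theta$ and works for every even $j$. So all moments of $q_t1_{t\le\zeta}$ are bounded.

*The vertical velocity.* The multiplier $Z$ in (8) is unbounded, so we weight by $e^X$ with $X=\kappa_0Z^2/2$. Let $\tilde{\mathbb E}$ be $\mathbb E_t$ tilted by $e^{X'}$.

The oscillation of $X'$ over $\omega$ is at most $C\sqrt\rho(1+Z)=o(1)$. The centred term in (8) thus has tilted mean at most $C\rho\theta(1+Z)(|v|+\varepsilon|q|)$. Also $|\Delta v|\le C\sqrt\rho\,\theta(|v|+\varepsilon|q|)$. By (11),

$$\tilde{\mathbb E}|v'|^j\le\big(1-\rho+C_j\theta\rho(1+X)\big)|v|^j+C_j\rho(1+Z)(\varepsilon|q|)^j .$$

Take $C_j\theta\le\frac14$ and multiply by (10):

$$\mathbb E_t\big[e^{X'}|v'|^j\big]\le e^{-\rho/2}e^X|v|^j+C_j\rho\,e^X(1+Z)(\varepsilon|q|)^j.\tag{12}$$

By Hölder's inequality the last term has expectation $O(\rho)$ on $\{t<\zeta\}$. Taking $j=J$ proves (i). Markov's inequality bounds the probability in (ii) by $O(\sum_{t\ge t_0}t^{-J/12})\to0$.

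If there is no leak on $\Gamma_0$, then $\varepsilon\le C(\eta+|u|)\le C\sqrt\rho(1+Z)$. For $j=2$, the last term of (12) then has expectation $O(\rho^2)$. Since $\rho'/\rho=1-o(\rho)$, induction gives (iii). ∎

## B Proof of Lemma 1

For (b), Lemma 2(ii) gives $\zeta=\infty$ with probability tending to one. On that event $u_t\to0$, and $\liminf\Xi_t<\infty$ almost surely by Fatou's lemma.

For (a), we first show that $d_t\to0$. Assumption 4 gives the two inequalities used by Han and Gao:

$$\mathbb E_t|s'|^2\le(1-\rho)^2|s|^2+4\tilde L^2\eta^2(|s|^2+|u|^2)+2\sigma^2\rho^2,$$

$$\Delta F\le\tfrac\eta2(|s|^2-|u|^2).$$

Let $W=|s|^2+\mu^2(F-\inf F)$ and suppose $8\theta^2\tilde L^2\le1$. Since $\mu$ decreases,

$$\mathbb E_t\Delta W\le-\tfrac\rho2|s|^2+2\sigma^2\rho^2 .$$

As $\sum\rho_t^2<\infty$, the theorem of Robbins and Siegmund (1971) shows that $W_t$ converges and $\sum\rho_t|s_t|^2<\infty$ almost surely. On the runs in question, $F(x_t)$ is bounded and $u_t\to0$. Hence $s_t\to0$ and $d_t\to0$, and the state is eventually near.

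It remains to show that a run which stays near returns to a bounded set of $(Z,p)$. From (6), $\|\mathcal T_\xi\|\le1$ and (9),

$$\mathbb E_t\Delta(Z^2)\le\rho\big(C-Z^2+C\theta^2(Z^2+Y^2)\big),$$

$$\mathbb E_t\Delta(Y^2)\le\rho\big(-c|q|^2+C(1+Z^2+\eta Z^4)\big).\tag{13}$$

Put $V=1+Z^2+\mu^2Y^2$. We have $\mu^2\eta Z^4=|s|^2Z^2\le C\delta^2Z^2$. So for small $\delta$ and $\theta$,

$$\mathbb E_t\Delta V\le\rho\big(C-c(Z^2+Y^2)\big).$$

The same recursions give

$$|\Delta Z|+|\Delta(\mu Y)|\le C\sqrt\rho\,(1+\theta(Z+Y))\le C\sqrt V .$$

Thus $(\Delta V)^2\le C\rho V(1+\theta^2(Z^2+Y^2))$. Since $Z^2\le V\le1+Z^2+Y^2$, for small $\theta$ we get

$$\mathbb E_t\Delta(V^2)\le\rho V\big(C-c(Z^2+Y^2)\big)\le\rho(C'-c'Z^4).$$

Adding (13), we find constants $C_1,c_1>0$ with

$$\mathbb E_t\Delta(V^2+Y^2)\le\rho\big(C_1-c_1(Z^4+|q|^2)\big).$$

Finally, (8), the bound $\rho Z^2\le C$ and concavity of the logarithm give

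$$\mathbb E_t\Delta\log(1+|v|^2)\le\rho\Big(-\frac{|v|^2}{1+|v|^2}+C\theta(1+Z^2+|q|^2)\Big).$$

Consider the nonnegative function $V^2+Y^2+(C_1+3)\log(1+|v|^2)$. For small $\theta$ there is $B$ such that its drift is at most $-\rho$ whenever $Z+|p|>B$. Since $\sum\rho_t=\infty$, from any large time the run almost surely either ceases to be near or reaches $Z+|p|\le B$. ∎

## C Proof of Theorem 1

We work before the time $\zeta$ of Lemma 2. In Steps 1 and 3, $O(\cdot)$ also hides a factor $e^{CZ}(1+|p|)^{j_0}$, where $j_0$ is an absolute constant. We apply Lemma 2 with $J=16j_0$, so this factor has bounded eighth moment. Coefficients are evaluated at $y$, and $\mathbb E$ inside a coefficient averages over $\omega$.

**Step 1: Expansions.** Put $\mathcal J(p)=\partial_pe-\Omega^{\mathcal H}(p)e$. Since $\operatorname{dist}(x,y)=O(\mu^2)$, equations (6) and (7) give

$$\begin{aligned}
\Delta y&=-\rho\mu\theta\,v+O(\rho\mu^3),\\
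\Delta z&=-\rho\big[z+\mu\theta\,\Omega^{\mathcal H}(p)z+O(\mu^2)\big]+\sqrt\rho\,\big[e-\mu\theta\mathcal J(p)+O(\mu^2)\big],\\
\Delta v&=-\rho\big[v+\theta\Lambda(p,z)+\mu\theta\,\Omega^{\mathcal V}(p)v+O(\mu^2)\big]+\sqrt\rho\,\big[\theta\Lambda(p,e)+O(\mu^2)\big],\\
\Delta(\mu q)&=-(\rho/\mu)Hq+\Delta z+O(\rho\mu).
\end{aligned}\tag{14}$$

The brackets multiplying $\sqrt\rho$ are conditionally centred.

Call a function *admissible* if it is a polynomial of degree at most two in $p$ whose coefficients are smooth in $(y,z)$, with all derivatives growing at most exponentially in $z$. For admissible $\chi(y,z,v)$, Taylor's formula with remainder $O(\rho^{3/2})=O(\rho\mu^2)$ gives

$$\mathbb E_t\Delta\chi=\rho\big(\mathcal G_0\chi+\mu\theta\,\mathcal G_1\chi+O(\mu^2)\big).\tag{15}$$

With $\mathcal A=-z\cdot\partial_z+\frac12\Sigma:\partial_z^2$, the operators are

$$\begin{aligned}
\mathcal G_0\chi={}&\mathcal A\chi-\partial_v\chi[v+\theta\Lambda(p,z)]+\theta\,\mathbb E\,\partial_z\partial_v\chi[e,\Lambda(p,e)]\\
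&+\tfrac{\theta^2}2\,\mathbb E\,\partial_v^2\chi[\Lambda(p,e),\Lambda(p,e)],\\
\mathcal G_1\chi={}&-\partial_y\chi[v]-\partial_z\chi[\Omega^{\mathcal H}(p)z]-\partial_v\chi[\Omega^{\mathcal V}(p)v]\\
&-\mathbb E\,\partial_z^2\chi[e,\mathcal J(p)]-\theta\,\mathbb E\,\partial_z\partial_v\chi[\mathcal J(p),\Lambda(p,e)].
\end{aligned}$$

For admissible $\chi(y,z,q,v)$, the variable $q$ dominates:

$$\mathbb E_t\Delta\chi=\eta\big(\mathcal Q\chi+O(\mu)\big),\qquad\mathcal Q=-Hq\cdot\partial_q+\tfrac12\Sigma:\partial_q^2.\tag{16}$$

For an admissible vector $\ell(y,z)$, the product rule and the last line of (14) give

$$\mathbb E_t\Delta(\mu\,\ell\cdot H^{-1}q)=\rho\Big(-\frac{\ell\cdot q}\mu-\ell\cdot H^{-1}z+\mathbb E\big[\partial_z\ell[e]\cdot H^{-1}e\big]+O(\mu)\Big).\tag{17}$$

**Step 2: Poisson equations.** The invariant law of $\mathcal Q$ is $N(0,D)$. Because $H\succ0$, $\mathcal Q$ is invertible on the polynomials of degree at most two in $q$ with mean zero under this law. A bar will denote averaging over $q\sim N(0,D)$.

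On functions homogeneous of degree $j\le2$ in $v$,

$$\bar{\mathcal G}_0=(\mathcal A-j+\theta\mathcal B_j)+\tfrac{\theta^2}2\,G:\partial_v^2 .$$

Here $\mathcal B_0=0$, and $\mathcal B_j$ preserves the degree. It acts on the coefficients by a linear combination of the identity, multiplications by $z_i$ and derivatives $\partial_{z_i}$, with matrix weights bounded uniformly in $\theta\le1$.

For $k\ge1$, let $E_k$ be the Banach space of entire functions of complex $z$ with norm $\sup|\phi(z)|e^{-k|z|}$. Let $E_k^+$ be the analogous space with growth $(1+|z|)e^{k|z|}$. By Cauchy's estimates, derivatives are bounded operators on both spaces. Hence $\mathcal B_j:E_k\to E_k^+$ is bounded.

The semigroup of $\mathcal A$ is

$$P_\tau\phi(z)=\mathbb E\,\phi\big(e^{-\tau}z+\sqrt{1-e^{-2\tau}}\,z_\infty\big),\qquad z_\infty\sim N(0,\Sigma/2).$$

For $j\ge1$ and $\phi$ in the unit ball of $E_k^+$, substituting $w=e^{-\tau}$ gives

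$$\int_0^\infty e^{-j\tau}|P_\tau\phi(z)|\,d\tau\le C\int_0^1(1+kw|z|)e^{kw|z|}\,dw=Ce^{k|z|}.$$

So $(j-\mathcal A)^{-1}\mathcal B_j$ is bounded on $E_k$. For small $\theta$ and $j,k\in\{1,2\}$, a Neumann series inverts $\mathcal A-j+\theta\mathcal B_j$ on $E_k$. The inverse equals $(\mathcal A-j)^{-1}+O(\theta)$.

For $j=0$ and $\phi$ in the unit ball of $E_2$,

$$|P_\tau\phi(z)-\mathbb E\phi(z_\infty)|\le Ce^{-\tau}(1+|z|)e^{2|z|}.$$

Integrating in $\tau$ solves $\mathcal A\chi=\phi-\mathbb E\phi(z_\infty)$ in $E_3$.

All these solutions depend smoothly on $y$. Indeed, $P_\tau\phi(z)$ is the function $\exp(\frac14(1-e^{-2\tau})\Sigma:\partial_z^2)\phi$ evaluated at $e^{-\tau}z$, and $\Sigma:\partial_z^2$ is a bounded operator depending smoothly on $y$.

Now let $\phi=\phi^{(0)}+\phi^{(1)}+\phi^{(2)}$, graded by degree in $v$, have coefficients in $E_2$. For $j=1,2$ set $\chi^{(j)}=(\mathcal A-j+\theta\mathcal B_j)^{-1}\phi^{(j)}$, and define

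$$\langle\phi\rangle:=\mathbb E\Big[\phi^{(0)}-\tfrac{\theta^2}2\,G:\partial_v^2\chi^{(2)}\Big](z_\infty).\tag{18}$$

Solving the remaining equation of degree zero gives an admissible $\chi$ with $\bar{\mathcal G}_0\chi=\phi-\langle\phi\rangle$.

**Step 3: The test function.** Let $g$ be smooth and compactly supported in a chart of $\Gamma_1$. Write $dg$ for its differential in the vertical frame. By Step 2 there is a matrix $\Phi(y,z)$, equal to $I+O(\theta)$ in $E_1$, with $\bar{\mathcal G}_0(\Phi v)=-v$. Set $\chi_1=-dg\,\Phi v$. Since $\chi_1$ is linear in $v$,

$$\mathcal G_0\chi_1=dg\,v+\theta\,\ell\cdot q,\qquad\ell\cdot q:=-\partial_v\chi_1[\Lambda(q,z)]+\mathbb E\,\partial_z\partial_v\chi_1[e,\Lambda(q,e)],$$

and $\ell$ depends only on $(y,z)$. Define

$$\phi=\mathcal G_1\chi_1-\ell\cdot H^{-1}z+\mathbb E\big[\partial_z\ell[e]\cdot H^{-1}e\big],\qquad\mathcal Lg:=\langle\bar\phi\rangle.\tag{19}$$

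The function $\phi$ has degree at most two in $p$ and coefficients in $E_2$. By Step 2, choose admissible $\chi_2$ and $\chi_3$ with

$$\bar{\mathcal G}_0\chi_2=\mathcal Lg-\bar\phi,\qquad\mathcal Q\chi_3=\mathcal Lg-\phi-\mathcal G_0\chi_2 .$$

The first equation makes the right side of the second have mean zero in $q$. Put

$$\psi=g+\sqrt\eta\,\chi_1+\eta\mu\,\ell\cdot H^{-1}q+\eta\chi_2+\rho\chi_3 .$$

By (14) and (15), the first two terms together have drift $\eta\rho(\mu^{-1}\ell\cdot q+\mathcal G_1\chi_1+O(\mu))$. By (17), adding the third term turns this into $\eta\rho(\phi+O(\mu))$. By (15) and (16), the last two terms add $\eta\rho(\mathcal G_0\chi_2+\mathcal Q\chi_3+O(\mu))$. The time dependence of the prefactors contributes $O(\sqrt\eta/t)=O(\eta\rho\mu)$. Thus

$$\mathbb E_t\Delta\psi=\eta\rho\big(\mathcal Lg(y)+O(\mu)\big),\qquad\psi-g=O(\mu).$$

**Step 4: The limit.** The errors have expected sum $O(\sum_{t\ge t_0}t^{-7/6})$, and

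$$\mathbb E\sup_{t_0\le t\le\zeta}|\psi_t-g(y_t)|^8=O\Big(\sum_{t\ge t_0}t^{-4/3}\Big).$$

Both tend to zero. Therefore

$$g(y_{t\wedge\zeta})-\sum_{t_0\le i<t\wedge\zeta}\eta_i\rho_i\,\mathcal Lg(y_i)\tag{20}$$

is a martingale up to a remainder whose supremum tends to zero in $L^1$. By a partition of unity, every $g\in C_c^\infty(\Gamma_1)$ has such a decomposition, with a bounded function in place of $\mathcal Lg$.

Apply this to $g$ and $g^2$. The mean squared increment of $g(y)$ between two bounded stopping times at rescaled distance at most $h$ is $O(h)+o(1)$. The criterion of Aldous (1978) gives tightness. The jumps and the distance to $\Gamma$ vanish uniformly before $\zeta$, so limit points are continuous and lie in $\Gamma$.

Pass to a limit jointly with the rescaled $\zeta$. By Lemma 2(ii), its limit is no earlier than the exit time from $\Gamma_0$. By (20), the limit process solves the martingale problem for $\mathcal L$ in each chart until that exit.

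This holds from every $y_0\in\Gamma_0$, so $\mathcal Lg(y_0)$ is the derivative at time zero of the expectation of $g$. Consequently the operators of different charts agree. Also $a_\theta\succeq0$, as one sees by testing $g^2$ with $g(y_0)=0$. A smooth nonnegative matrix has a locally Lipschitz square root (Stroock and Varadhan 1979, Theorem 5.2.3), so the stopped martingale problem has a unique solution.

**Step 5: The coefficients.** Formula (19) involves $R$ and $\mathcal T$ only through $\Omega$, and hence only through $K$. It involves only first and second derivatives of $g$. If $\Phi$ is replaced by $I$, then $\bar\phi$ becomes

$$\operatorname{Hess}g(v,v)+\langle K(v)v,\operatorname{grad}g\rangle+dg\big(\mathbb E\Lambda(H^{-1}e,e)-\Lambda(H^{-1}z,z)\big).\tag{21}$$

The last term has mean $dg(b)$ under $N(0,\Sigma/2)$. By (18), terms linear in $v$ contribute nothing. A quadratic form $v^\top Mv$ with $M$ independent of $z$ contributes

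$$\tfrac{\theta^2}2\operatorname{tr}(MG)+O(\theta^3\|G\|\|M\|).$$

Restoring $\Phi$ changes $\bar\phi$ by $O(\theta)$ in $E_2$. Second derivatives of $g$ occur only in degree two, where (18) carries the factor $\theta^2G$. This proves the estimates for $b_\theta$ and $a_\theta$.

If $\Lambda$ vanishes on $\mathcal V\times\mathcal H$, then $\mathcal B_j=0$ and $\Phi=I$. The error terms vanish, and (21) gives (4). ∎

## D Proof of Theorem 2

A captured run is eventually in the tube over $\Gamma_0$, and it has $Z+|p|\le B$ infinitely often for some integer $B$. It suffices to treat each $B$ separately. Call these times *good*.

(a) Suppose the transport leaks at $y_*\in\Gamma_0$. Then $G(y_*)\ne0$. For $\theta\le\theta_0$, uniformly in $y_*$,

$$\operatorname{tr}a_\theta(y_*)\ge\tfrac12\theta^2\operatorname{tr}G(y_*)>0 .$$

Let $g$ be the squared distance to $y_*$ in $\Gamma$. For some $\gamma>0$ and a small closed ball $\mathcal U\subset\Gamma_0$ around $y_*$, we have $\mathcal Lg\ge\gamma$ and $0\le g\le\gamma/4$ on $\mathcal U$. By Dynkin's formula, the diffusion stays in $\mathcal U$ for one unit of time with probability at most $1/4$.

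By Theorem 1 and compactness, at every sufficiently late good time the conditional probability that the run stays in the tube over $\mathcal U$ forever is at most $1/2$.

Let $\mathcal E$ be the event that the run has infinitely many good times and stays in that tube from a fixed time on. By Lévy's zero-one law, $\mathbb E_t1_{\mathcal E}\to1$ almost surely on $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$. The interiors of countably many such balls cover all points of $\Gamma_0$ where the transport leaks.

(b) Restart Lemma 2 at the first good time $t_0\ge t_1$ at which the state is near with $y\in\Gamma_0$. By (14) and Lemma 2(i) and (iii),

$$\mathbb E_{t_0}\sum_{t_0\le t<\zeta}|\Delta y_t|=O\Big(\sum_{t\ge t_0}\rho_t\sqrt{\eta_t}\Big[\sqrt{\rho_t}+e^{-\frac14\sum_{t_0\le i<t}\rho_i}\Big]\Big)=O(t_0^{-1/6}).$$

Consider the event that the run has infinitely many good times, stays in the tube over $\Gamma_0$ after $t_1$, and has a projection of infinite length. Up to a null set, it forces a crossing of the threshold in Lemma 2(ii). Its probability therefore tends to zero as $t_1\to\infty$. These events increase with $t_1$, so each is null.

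Thus $y_t$ has finite length and converges. Since $\operatorname{dist}(x_t,y_t)\to0$, so does $x_t$.

(c) Here $G\succ0$ on the compact manifold $\Gamma$, so $\mathcal L$ is elliptic for small $\theta$. As $\Gamma$ is connected, the diffusion lies in a given open ball at time one with probability bounded below, uniformly in its starting point.

By Theorem 1, at every late good time the conditional probability that $y_t$ later visits the ball is also bounded below. Lévy's law, used as in (a), gives infinitely many visits. A countable base of balls finishes the proof. ∎

## E Proof of Theorem 3

(a) Antisymmetrize (2) and use $\nabla_\alpha\beta-\nabla_\beta\alpha=[\alpha,\beta]$. If $K$ is symmetric, the span of $\Lambda(\mathcal H,\mathcal H)$ therefore contains $P^{\mathcal V}[\mathcal H,\mathcal H]$.

(b) Let $\Lambda^0$ be the prescribed tensor. Along $\Gamma$, put $M(\xi)=(\Lambda^0-\Lambda)(\xi,P^{\mathcal H}\cdot)$. Extend it smoothly from $\overline{\Gamma_0}$ to a tensor with compact support in $\mathcal M$, and set

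$$\tilde{\mathcal T}_\xi=\mathcal T_\xi\exp\big(M(\xi)-M(\xi)^*\big).$$

This transport is isometric and has $\tilde K=K+M-M^*$. On $\Gamma_0$, the map $M(\xi)^*$ annihilates $\mathcal H$, so (2) shows that the new leak is $\Lambda^0$.

Moreover $\|\tilde{\mathcal T}_\xi-\mathcal T_\xi\|\le C\|\xi\|$, and the difference vanishes for $x$ outside a compact set. Sample gradients are bounded on that set, so $\tilde L$ increases by at most a constant.

(c) Fix $\nu\in T_y\Gamma$ and write $\langle\nu,\Lambda(\alpha,\beta)\rangle=\alpha^\top M\beta$ for horizontal $\alpha,\beta$. By (3),

$$\langle\nu,b\rangle=\tfrac12\big\langle D^{1/2}M\Sigma^{1/2},\,D^{-1/2}H^{-1}\Sigma^{1/2}\big\rangle_F,\qquad\langle\nu,G\nu\rangle=\|D^{1/2}M\Sigma^{1/2}\|_F^2 .$$

Since $\Sigma=HD+DH$,

$$\|D^{-1/2}H^{-1}\Sigma^{1/2}\|_F^2=\operatorname{tr}\big(D^{-1}(DH^{-1}+H^{-1}D)\big)=2\operatorname{tr}H^{-1}.$$

The Cauchy–Schwarz inequality gives (5).

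Given a vector field $V$ on $\Gamma$, apply (b) with

$$\Lambda^0(\xi,\beta)=\frac{\langle P^{\mathcal H}\xi,\,D^{-1}H^{-1}\beta\rangle}{\operatorname{tr}H^{-1}}\,V .$$

The same trace identity gives $b=V$ and $G=2\,V\otimes V/\operatorname{tr}H^{-1}$, which is equality in (5). ∎
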